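# Sharp Excitation Exponents for an Adaptive Friction Compensator Without Velocity Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive friction compensator can learn the friction coefficients only if the motion is varied enough. Romero, Ortega, Fang and Bobtsov proposed a position-feedback compensator for viscous plus smoothed Coulomb friction. They assume that $\sum_k\lambda_k^2=\infty$, where $\lambda_k$ is the excitation level on the $k$th time window. We determine how far this assumption can be relaxed when the model is exact and the reference $r$ has bounded position, velocity and acceleration. Tracking needs no excitation. The parameter error decays at least like $\exp(-c\int_0^t|\dot r|^{10})$, and it also tends to zero whenever $\sum_k\lambda_k^{10/7}=\infty$. Neither exponent can be lowered: we construct one smooth reference that meets both conditions with every smaller exponent, and for which the estimates miss the true values for all gains and almost all initial conditions. If the reference position may be unbounded, the best exponent for $\lambda_k$ is $2$. The exponent $10$ is also the threshold for identifying the coefficients from a bounded motion by any method, under position noise and force disturbances of finite energy. For odd analytic regressors whose linear combinations vanish at zero speed to order at most $n$, with this order attained, $10$ becomes $2n+4$, provided the observer gain exceeds any negative slope of the friction curve.

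## I. Introduction

At low speed, viscous friction and smoothed Coulomb friction are both almost proportional to the velocity. At constant speed they are both constant. An estimator must therefore see some variation of the speed to tell them apart. The classical requirement of this kind is persistent excitation. For linear plants it can be read from the spectrum of the reference [2], and nonlinearities can make it easier to achieve [3]. Conditions that let the excitation fade are more recent [4], [5]. For the linear strictly positive real error model, Barabanov and Ortega [4] gave such a condition and showed that it is, in a certain sense, optimal for general regressors.

Building on the immersion and invariance (I&I) method [6], [7], Romero, Ortega, Fang and Bobtsov [1] designed a globally convergent speed observer for a mass with unknown viscous and Coulomb coefficients. For parameter convergence and tracking they impose the Barabanov–Ortega condition $\sum_k\lambda_k^2=\infty$. This condition concerns a signal generated inside the loop, so it is hard to check in advance. Later work compares the scheme with sliding-mode designs [8]–[10] and studies its discretization and small-gain properties [11]. To our knowledge, the amount of excitation that it needs has not been determined.

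We answer this question in the scale of power-type conditions. For the model and the bounded references of [1], the results are as follows.

1. Tracking always holds. The parameters converge, at an explicit rate, if $\int_0^\infty|\dot r|^{10}dt=\infty$. This condition involves only the reference.
2. The exponent $2$ in the condition of [1] can be replaced by $10/7$.
3. Both parameter convergence statements fail with any smaller exponent, for every choice of gains and almost every initial condition.
4. Under position noise and force disturbances of finite energy, no other estimator can lower the exponent $10$.

The improvement over the general theory comes from a mechanical fact. A bounded motion must eventually slow down, and each slowdown sweeps an interval of speeds. We show that without the bound on the position the exponent $2$ cannot be improved. Throughout, *sharp* refers to the exponent. We do not claim that the conditions are necessary for each individual reference.

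Section II proves the convergence rate for a class of friction models that includes the one in [1]. Section III obtains the exponent $10/7$. Section IV constructs the examples, and Section V treats arbitrary estimators. Section VI lists some open questions.

## II. Convergence in Terms of the Reference Speed

This section describes the closed loop and proves the first main result.

### A. Model of the system and error equations

Consider

$$\dot x_1=x_2,\qquad \dot x_2=-F(x_2)+u,\qquad F(v)=\theta^\top\phi(v),\tag{1}$$

where only $x_1$ is measured, $\phi$ is known and $\theta\in\mathbb R^m$ is unknown. The model of [1] is

$$\phi(v)=\mathrm{col}(v,\tanh\vartheta v),\qquad \theta_1,\theta_2,\vartheta>0.\tag{2}$$

A *reference* is a $C^2$ function $r$ on $[0,\infty)$ with $\dot r$ and $\ddot r$ bounded. It is a *bounded reference* if $r$ is bounded too, as in [1]. The compensator is

$$\begin{aligned}
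\hat x_2&=x_{2I}+k_1x_1, &\dot x_{2I}&=-k_1\hat x_2-\hat\theta^\top\phi(\hat x_2)+u,\\
\hat\theta&=\theta_I-\frac{\Gamma}{k_1}\int_0^{\hat x_2}\phi(v)\,dv, &\dot\theta_I&=\frac{\Gamma}{k_1}\phi(\hat x_2)(\dot x_{2I}+k_1\hat x_2),
\end{aligned}$$

$$u=\hat\theta^\top\phi(\hat x_2)+\ddot r-\alpha_1(x_1-r)-\alpha_2(\hat x_2-\dot r),\tag{3}$$

with constant gains $k_1,\alpha_1,\alpha_2>0$ and $\Gamma=\Gamma^\top>0$. For (2) and $\Gamma=\vartheta I$, this is exactly the scheme of [1].

**Assumption 1.** We have $m\ge2$, and the components of $\phi$ are odd, real analytic on $\mathbb R$ and linearly independent. Moreover, $k_0:=k_1+\inf_vF'(v)>0$.

Gaussian elimination on the Taylor coefficients gives a basis $q_1,\dots,q_m$ of $\mathbb R^m$ such that

$$\psi_i(v):=q_i^\top\phi(v)=v^{n_i}+O(v^{n_i+2}),\qquad n_1<\dots<n_m=:n.\tag{4}$$

Thus $n$ is the highest order to which a nonzero combination of the regressors vanishes at zero speed.

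The model (2) satisfies Assumption 1 for every $k_1>0$. For it,

$$\psi_1(v)=v,\qquad \psi_2(v)=3\vartheta^{-3}(\vartheta v-\tanh\vartheta v),\qquad n=3,\qquad 2n+4=10.$$

Define $\tilde x_2=\hat x_2-x_2$, $\tilde\theta=\hat\theta-\theta$, $z=\mathrm{col}(x_1-r,\hat x_2-\dot r)$ and $\chi=\mathrm{col}(\tilde x_2,\tilde\theta,z)$. Since $\dot{\hat x}_2=u-\hat\theta^\top\phi(\hat x_2)-k_1\tilde x_2$, we obtain

$$\begin{aligned}
\dot{\tilde x}_2&=-k_1\tilde x_2-[F(\hat x_2)-F(\hat x_2-\tilde x_2)]-\tilde\theta^\top\phi(\hat x_2),\\
\dot{\tilde\theta}&=\Gamma\phi(\hat x_2)\tilde x_2,\\
\dot z&=Az-B\tilde x_2,
\end{aligned}\tag{5}$$

where

$$\hat x_2=\dot r+z_2,\qquad A=\begin{bmatrix}0&1\\-\alpha_1&-\alpha_2\end{bmatrix},\qquad B=\begin{bmatrix}1\\k_1\end{bmatrix}.$$

Let $P>0$ solve $A^\top P+PA=-I$, and put $\kappa=k_0/(4|PB|^2)$. We add a tracking term to the Lyapunov function of [1]:

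$$V(\chi)=\tfrac12\tilde x_2^2+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta+\kappa z^\top Pz.$$

The derivative of $z^\top Pz$ is at most $-\frac12|z|^2+2|PB|^2\tilde x_2^2$. Hence

$$\dot V\le-\kappa_1(\tilde x_2^2+|z|^2),\qquad \kappa_1:=\tfrac12\min\{k_0,\kappa\}.\tag{6}$$

For an interval $J$, write $|J|$ for its length and

$$E(J):=\int_J(\tilde x_2^2+|z|^2)\,dt.$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on the plant, the gains, the bounds on the reference and a bound on $|\chi(0)|$, but not on time. By (6), solutions exist for all $t\ge0$, and for every $t_0\ge0$,

$$\sup_{t\ge t_0}|\chi(t)|^2+E([t_0,\infty))\le C|\chi(t_0)|^2.\tag{7}$$

The first equation of (5) can now be written as

$$\dot{\tilde x}_2=-\tilde\theta^\top\phi(\dot r)+f,\qquad\text{with}\quad f^2+|\dot{\tilde\theta}|^2\le C(\tilde x_2^2+|z|^2).$$

Let $J$ be a compact interval, let $t^*\in J$, and let $h$ be Lipschitz on $J$ and zero at its endpoints. Then

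$$\Big|\int_Jh\,\tilde\theta(t^*)^\top\phi(\dot r)\,dt\Big|\le C\big(\|\dot h\|_2+\|h\|_2+|J|^{1/2}\|h\dot r\|_1\big)E(J)^{1/2}.\tag{8}$$

Indeed, integration by parts gives $\int_Jh\,\tilde\theta^\top\phi(\dot r)=\int_J(\dot h\tilde x_2+hf)$, which accounts for the first two terms. The third comes from $|\tilde\theta(t)-\tilde\theta(t^*)|\le C|J|^{1/2}E(J)^{1/2}$ and $|\phi(\dot r)|\le C|\dot r|$.

### B. Energy dissipated during a slowdown

**Lemma 1.** Let $\phi$ satisfy Assumption 1 and let $R>0$. There is $b>0$ such that, for all $c\in\mathbb R^m$ and $M\in(0,R]$, the interval $[M/2,M]$ contains a closed subinterval of length $bM$ on which $|c^\top\phi|\ge b|c|M^n$.

*Proof.* Write $c=\sum_ia_iq_i\ne0$ and $N=(\sum_ia_i^2M^{2n_i})^{1/2}$. Then $N\ge|c|M^n/C$, and

$$\frac{c^\top\phi(My)}{N}=\sum_i a_i'\,\frac{\psi_i(My)}{M^{n_i}}$$

for a unit vector $a'$. The right side extends continuously to the compact set $|a'|=1$, $M\in[0,R]$, $y\in[\frac12,1]$. At $M=0$ it equals $\sum_ia_i'y^{n_i}$.

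By analyticity and linear independence, there is no pair $(a',M)$ for which it vanishes identically in $y$. Its maximum modulus over $y$ therefore has a positive lower bound. Uniform continuity gives the subinterval. ∎

**Lemma 2.** Let Assumption 1 hold and let $r$ be a bounded reference. For every $t_0\ge0$, with $U_l=[t_0+l,t_0+l+1]$,

$$\sum_{l\ge0}\max_{U_l}\big(|\tilde\theta|^2|\dot r|^{2n+4}\big)\le C\,E([t_0,\infty)).\tag{9}$$

*Proof.* Let $R$ bound $|r|$, $|\dot r|$ and $|\ddot r|$, and let $M$ range over the levels $2^{-j}R$, $j\ge1$. An *$M$-excursion* is a connected component $K$ of $\{t\ge t_0:|\dot r(t)|>M/2\}$ on which $|\dot r|$ somewhere exceeds $M$.

The sign of $\dot r$ is constant on $K$ and $|r|\le R$, so $|K|\le4R/M$. In particular, $K$ has a right endpoint $t^*$, at which $|\dot r|=M/2$. Let $J$ be the interval from the last time in $K$ with $|\dot r|=M$ to $t^*$. In its interior, $M/2<|\dot r|<M$. Consequently, the intervals $J$ belonging to different pairs $(M,K)$ have disjoint interiors.

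Apply Lemma 1 with $c=\tilde\theta(t^*)$. At some $t_1\in J$, the speed $|\dot r|$ equals the midpoint of the subinterval given by that lemma. Put $\tau=bM/(2R)$. Since $|\ddot r|\le R$, the interval $[t_1-\tau,t_1+\tau]$ lies in $J$, and on it $|\dot r|$ stays in the subinterval. There $c^\top\phi(\dot r)$ has constant sign and modulus at least $b|c|M^n$.

Use (8) with the tent function $h$ of unit integral supported on $[t_1-\tau,t_1+\tau]$. The three terms in parentheses are $O(M^{-3/2})$, $O(M^{-1/2})$ and $O(M^{1/2})$. Thus

$$|\tilde\theta(t^*)|^2M^{2n+3}\le C\,E(J).\tag{10}$$

For each nonzero term on the left of (9), choose a time at which the maximum is attained. Exactly one level satisfies $M<|\dot r|\le2M$ at that time. Assign the term to the $M$-excursion $K$ containing that time.

At most $|K|+2\le C/M$ terms are assigned to the pair $(M,K)$. Also, on $K$,

$$|\tilde\theta|^2\le2|\tilde\theta(t^*)|^2+C\,E(K)/M.$$

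By (10), these terms add up to at most $CE(J)+CM^{2n+2}E(K)$. The intervals $J$ do not overlap, excursions of the same level are disjoint, and $\sum_MM^{2n+2}<\infty$. Summing over $(M,K)$ proves (9). ∎

### C. Tracking and rate of parameter convergence

**Proposition 1.** Consider (1) in closed loop with (3), under Assumption 1.

(i) For every reference and every initial condition, $\chi$ is bounded, and $\tilde x_2$, $x_1-r$ and $x_2-\dot r$ tend to zero. Either $\tilde\theta\to0$ or $\liminf_{t\to\infty}|\tilde\theta|>0$.

(ii) For every bounded reference,

$$|\chi(t)|\le C|\chi(0)|\exp\Big(-\frac1C\int_0^t|\dot r(\tau)|^{2n+4}d\tau\Big),\tag{11}$$

with $C$ uniform over bounded sets of initial errors. In particular, $\tilde\theta\to0$ if $\dot r\notin\mathcal L_{2n+4}$.

*Proof.* By (5) and (7), the signals $\tilde x_2$ and $z$ are square integrable and have bounded derivatives. They therefore tend to zero, and so does $x_2-\dot r=z_2-\tilde x_2$. Since $V$ converges, $\tilde\theta^\top\Gamma^{-1}\tilde\theta$ converges too. This proves (i).

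For (ii), Lemma 2 and (7) give a constant $C_1$ such that

$$\int_{t_0}^\infty|\dot r|^{2n+4}V\,dt\le C_1V(t_0)\qquad\text{for all }t_0\ge0.$$

We conclude as in Datko's argument [12]. Since $V$ is nonincreasing, $V(t)\int_{t_0}^t|\dot r|^{2n+4}\le C_1V(t_0)$. Thus $V$ is at least halved each time the integral grows by $2C_1$, which gives (11). ∎

**Remark 1.** By (11), every nonconstant periodic reference yields exponential convergence, whatever the number of coefficients.

**Remark 2.** Sums of hyperbolic tangents are used to model the Stribeck effect [13]. Let $\phi(v)=\mathrm{col}(v,\tanh\vartheta_2v,\dots,\tanh\vartheta_mv)$, with known distinct $\vartheta_i>0$. All odd Taylor coefficients of $\tanh$ are nonzero, so a Vandermonde determinant shows that $n=2m-1$. The exponent is then $4m+2$, and each additional coefficient raises it by four.

## III. Relaxation of the Excitation Condition

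We now turn to the condition used in [1] and restrict attention to the model (2).

### A. The exponent 10/7

A *window sequence* is a sequence of intervals $I_k=[t_k,t_k+T_k]$ with $t_{k+1}\ge t_k+T_k$ and $0<\inf T_k\le\sup T_k<\infty$. For a bounded signal $s$, put

$$\lambda_k[s]:=\lambda_{\min}\Big\{\int_{I_k}\phi(s)\phi^\top(s)\,dt\Big\}.$$

**Definition 1.** For $p>0$, a solution satisfies condition $(\mathrm E_p)$ if $\sum_k\lambda_k[\hat x_2]^p=\infty$ for some window sequence.

Assumption 1 of [1] is $(\mathrm E_2)$. The numbers $\lambda_k[\hat x_2]$ are bounded, so the condition becomes weaker as $p$ decreases. For bounded signals $s_1,s_2$,

$$\lambda_k[s_1]\le2\lambda_k[s_2]+C\int_{I_k}(s_1-s_2)^2dt.\tag{12}$$

Hence, for $p\ge1$, divergence of $\sum_k\lambda_k[s]^p$ is unaffected by a bounded, square integrable change of $s$. In particular, $\hat x_2$ may be replaced by $\dot r$.

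**Proposition 2.** Consider (1), (2) in closed loop with (3). Then $\tilde\theta\to0$ in each of the following cases.

(i) The reference is bounded and $(\mathrm E_{10/7})$ holds.

(ii) The reference is not necessarily bounded and $(\mathrm E_2)$ holds.

*Proof.* Suppose that $\tilde\theta\not\to0$. By Proposition 1, $|\tilde\theta|\ge\rho>0$ for all large $t$. Fix a window sequence and discard finitely many windows so that this bound applies below. Constants may now also depend on $\rho$ and on the sequence. We must show that $\mu_k:=\lambda_k[\dot r]$ is summable with the relevant exponent.

Enlarge $I_k$ by one time unit on each side to obtain $J_k$. These intervals have bounded overlap, so $E_k:=E(J_k)$ is summable. Put

$$M_k=\max_{J_k}|\dot r|,\qquad g(v)=\tilde\theta(t_k)^\top\phi(v).$$

Let $w$ be the trapezoidal function equal to one on $I_k$ and zero at the endpoints of $J_k$. If $G(0)=0$ and $G$ has Lipschitz constant $L$ on $[-M_k,M_k]$, then (8) with $h=wG(\dot r)$ gives

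$$\Big|\int_{J_k}w\,G(\dot r)g(\dot r)\,dt\Big|\le CLE_k^{1/2}.\tag{13}$$

The choice $G=g$ yields $\rho^2\mu_k\le CE_k^{1/2}$. Thus $\sum_k\mu_k^2<\infty$, which proves (ii).

For (i), we claim that

$$\mu_k\le CM_k^2E_k^{1/2}.\tag{14}$$

Write $g(v)=a_1v+a_2\psi_2(v)$, where $|a_2|\le A_0$ for some $A_0>0$ independent of $k$. Note that $|\psi_2'(v)|\le3v^2$ and $|\psi_2(v)|\le|v|^3$.

If $|a_1|\le2A_0M_k^2$, then $g$ has Lipschitz constant at most $5A_0M_k^2$ on $[-M_k,M_k]$. The choice $G=g$ in (13) gives (14).

If $|a_1|>2A_0M_k^2$, then $\operatorname{sign}(a_1)\,vg(v)\ge A_0M_k^2v^2$ on that interval. The choice $G(v)=v$ gives $M_k^2\int_{I_k}\dot r^2\le CE_k^{1/2}$. Therefore

$$\mu_k\le C\int_{I_k}\psi_2(\dot r)^2dt\le CM_k^4\int_{I_k}\dot r^2dt\le CM_k^2E_k^{1/2},$$

and (14) holds in this case too.

By (14) and Young's inequality,

$$\mu_k^{10/7}\le C(M_k^{10})^{2/7}E_k^{5/7}\le C(M_k^{10}+E_k).$$

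Each unit interval meets a bounded number of the $J_k$. Lemma 2 and the bound $|\tilde\theta|\ge\rho$ therefore give $\sum_kM_k^{10}<\infty$. Hence $\sum_k\mu_k^{10/7}<\infty$. ∎

**Remark 3.** For bounded references, (ii) is the parameter convergence assertion of [1, Proposition 2]. The argument there passes from asymptotic stability of an unforced system to convergence under a vanishing perturbation. Without uniform stability, that step needs further justification. The proof above avoids it.

### B. Discussion of the exponents

The following heuristic explains the two exponents and motivates the example of the next section.

Let the mass move at a small speed $\varepsilon$, and let the friction error be about $v^3-\varepsilon^2v$. This error vanishes at $v=\pm\varepsilon$, so cruising reveals nothing. To stay in a bounded region, the mass reverses once every $1/\varepsilon$ time units. A reversal can be completed in time of order $\varepsilon$. It produces a force error $\varepsilon^3$ and a speed error $\varepsilon^4$, and so dissipates $\varepsilon^9$. The mean dissipation rate is $\varepsilon^{10}$.

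Now add a speed ripple of amplitude $\delta$ and period of order $\delta$. It supplies an excitation level $\varepsilon^4\delta^2$ and dissipates at the rate $\varepsilon^4\delta^4$. For $\delta=\varepsilon^{3/2}$, the excitation level is $\varepsilon^7$ while the dissipation rate is still $\varepsilon^{10}$. This gives the ratio $10/7$.

## IV. Optimality of the Exponents

We make the preceding picture rigorous for the full nonlinear closed loop.

### A. An obstruction to parameter convergence

The next lemma rests on a linear functional that is almost conserved along the difference of two solutions.

**Lemma 3.** Let Assumption 1 hold. Let $r$ be a reference and $s$ a bounded continuous signal with $\dot r-s\in\mathcal L_2$. Partition $[0,\infty)$ into stages $S_j=[\tau_j,\tau_{j+1})$ with $\tau_j\to\infty$. Suppose that there are vectors $c_j$ and functions $\xi(t)\in\mathbb R$, $\eta(t)\in\mathbb R^m$, Lipschitz on each stage, such that

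$$\dot\xi=-c_j^\top\phi(s),\qquad \dot\eta=\xi\phi(s)\qquad\text{a.e. on }S_j.\tag{15}$$

Suppose also that, for some $q\ne0$,

$$\xi,\eta\in\mathcal L_2,\qquad \sum_j\Big(|c_j-q|+\sup_{S_j}(|\xi|+|\eta|)\Big)<\infty.\tag{16}$$

Then the initial conditions $(x_1,x_2,x_{2I},\theta_I)(0)$ for which $\tilde\theta\to0$ form a set of Lebesgue measure zero.

*Proof.* For $T\ge0$ and $\rho\in(0,1]$, let $\Omega_T$ be the set of states $\chi(T)$ of norm at most $\rho$ whose forward solutions tend to zero. It is a Borel set, by continuous dependence on initial conditions. In this proof, signal norms are taken on $[T,\infty)$, and $C$ is independent of $T$ and $\rho$.

Take two solutions $\chi,\chi^\circ$ that start in $\Omega_T$. By (7), each satisfies

$$\|\chi\|_\infty+\|\tilde x_2\|_2+\|z\|_2\le C\rho.$$

Write $\bar\chi=\chi-\chi^\circ=\mathrm{col}(\bar x_2,\bar\theta,\bar z)$. The function $H(v,e)=F(v)-F(v-e)$ satisfies $\partial_eH=F'(v-e)$, and $|\partial_vH|\le C|e|$ on bounded sets. Subtracting the two copies of (5) therefore gives

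$$\begin{aligned}
\dot{\bar x}_2&=-\gamma(t)\bar x_2-\bar\theta^\top\phi(\hat x_2)+f_1,\\
\dot{\bar\theta}&=\Gamma\phi(\hat x_2)\bar x_2+f_2,\\
\dot{\bar z}&=A\bar z-B\bar x_2,
\end{aligned}$$

with $k_0\le\gamma\le C$, $|f_1|\le C\rho|\bar z|$ and $|f_2|\le C|\tilde x_2^\circ||\bar z|$.

For small $\rho$, the computation leading to (6) and Young's inequality yield

$$\frac{d}{dt}V(\bar\chi)\le-\frac{\kappa_1}{2}(\bar x_2^2+|\bar z|^2)+C(\tilde x_2^\circ)^2V(\bar\chi).$$

Gronwall's inequality then gives

$$\|\bar\chi\|_\infty+\|\bar x_2\|_2+\|\bar z\|_2\le C|\bar\chi(T)|.\tag{17}$$

Let $c(t)=c_j$ on $S_j$, and define

$$Y=\xi\bar x_2+(\Gamma^{-1}c+\eta)^\top\bar\theta.$$

Within each stage, (15) gives

$$\begin{aligned}
\dot Y={}&(c\bar x_2-\xi\bar\theta)^\top[\phi(\hat x_2)-\phi(s)]+[\eta^\top\Gamma\phi(\hat x_2)-\gamma\xi]\bar x_2\\
&+\xi f_1+(\Gamma^{-1}c+\eta)^\top f_2.
\end{aligned}$$

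Each term is bounded by a product of two square integrable signals. Since $\hat x_2-s=z_2+\dot r-s$, the Cauchy–Schwarz inequality and (17) give

$$\int_T^\infty|\dot Y|\,dt\le C\big(\rho+\|\dot r-s\|_2+\|\xi\|_2+\|\eta\|_2\big)|\bar\chi(T)|.$$

Write $o(1)$ for quantities that tend to zero as $T\to\infty$, uniformly in the two solutions. By (16) and (17), the absolute values of the jumps of $Y$ after time $T$ add up to $o(1)|\bar\chi(T)|$. Also,

$$Y(T)=q^\top\Gamma^{-1}\bar\theta(T)+o(1)|\bar\chi(T)|.$$

Finally, $Y(t)\to0$, because both solutions tend to zero. It follows that

$$|q^\top\Gamma^{-1}\bar\theta(T)|\le C(\rho+o(1))\,|\bar\chi(T)|.\tag{18}$$

Fix $\rho$ small enough. For all large $T$, (18) prevents $\bar\chi(T)$ from being a nonzero multiple of $\mathrm{col}(0,q,0)$. Thus $\Omega_T$ meets each line in that direction at most once. By Fubini's theorem, it has measure zero.

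If $\tilde\theta\to0$, then $\chi\to0$ by Proposition 1, so $\chi(T)\in\Omega_T$ for all large integers $T$. The map from $(x_1,x_2,x_{2I},\theta_I)(0)$ to $\chi(T)$ is a $C^1$ diffeomorphism onto its image. These initial conditions therefore lie in a countable union of null sets. ∎

### B. Construction of the references

**Proposition 3.** Let $\phi$ satisfy Assumption 1. There is a $C^\infty$ bounded reference, depending only on $\phi$, with the following properties.

(i) $\int_0^\infty|\dot r|^pdt=\infty$ for every $0<p<2n+4$.

(ii) For every $\theta$ and all gains that satisfy Assumption 1, the closed loop (1), (3) has $\liminf_{t\to\infty}|\tilde\theta(t)|>0$ for almost every initial condition.

(iii) In the case of the model (2), every solution satisfies $(\mathrm E_p)$ for every $0<p<10/7$.

For the model (2) there is also a $C^\infty$ reference, with unbounded position, for which (ii) holds and every solution satisfies $(\mathrm E_p)$ for every $0<p<2$.

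*Proof. Step 1: the bounded reference.* Put $\varepsilon_j=4^{-j}$ and $\delta_j=\varepsilon_j^{3/2}=8^{-j}$ for $j\ge j_0$. Choose $j_0\ge1$ so that $\psi_1(v)\ge v^{n_1}/2$ on $[0,2\varepsilon_{j_0}]$. We omit the index $j$ within a stage.

A *half-cycle* of the signal $s$ has three parts:

- $s$ rises from $0$ to $\varepsilon$ with slope $1$;
- $s$ zigzags between $\varepsilon$ and $\varepsilon+\delta$ with slopes $\pm1$ for $1/\varepsilon$ time units, which is a whole number of teeth;
- $s$ falls from $\varepsilon$ to $0$ with slope $-1$.

A *cycle* is a half-cycle followed by its negative. Stage $j$ consists of $N_j=\lceil j^{-2}\varepsilon_j^{-(2n+3)}\rceil$ cycles, and the stages follow one another. Observe that $|\dot s|=1$ almost everywhere. Within a stage, $\dot s$ changes sign only when $|s|\in\{\varepsilon,\varepsilon+\delta\}$.

The integral of $s$ is at most $3$ over a half-cycle and is zero over a cycle, so $\int_0^ts$ is bounded. Round each corner of $s$ in a small neighborhood to obtain a smooth function $\dot r$ with $|\ddot r|\le1$ and $|\dot r-s|\le e^{-t}$. Its primitive $r$ is a bounded reference.

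For $0<p<2n+4$,

$$\int_0^\infty|s|^pdt\ge\sum_jN_j\varepsilon_j^{p-1}\ge\sum_jj^{-2}\varepsilon_j^{p-2n-4}=\infty.$$

This proves (i).

*Step 2: failure of convergence.* On stage $j$, set

$$\beta_j=\frac{\int_\varepsilon^{\varepsilon+\delta}\psi_m(v)\,dv}{\int_\varepsilon^{\varepsilon+\delta}\psi_1(v)\,dv},\qquad c_j=q_m-\beta_jq_1,\qquad W(v)=\int_\varepsilon^vc_j^\top\phi(y)\,dy.$$

By (4), $\beta_j=O(\varepsilon^{n-n_1})$. On $[-2\varepsilon,2\varepsilon]$ we therefore have

$$|W|\le C\varepsilon^{n+1},\qquad |W''|\le C\varepsilon^{n-1}.$$

The function $W$ is even, and it vanishes at $\pm\varepsilon$ and $\pm(\varepsilon+\delta)$. The bound on $W''$ thus gives

$$|W(v)|\le C\varepsilon^{n-1}\delta^2=C\varepsilon^{n+2}\qquad\text{for }\varepsilon\le|v|\le\varepsilon+\delta.$$

Define

$$\xi=-\dot s\,W(s),\qquad \eta=-\int_0^sW(v)\phi(v)\,dv.\tag{19}$$

Since $W(s)=0$ wherever $\dot s$ jumps, $\xi$ is Lipschitz on the stage. Differentiating (19) and using $\dot s^2=1$ gives (15).

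We have $|\xi|\le C\varepsilon^{n+1}$ on the rising and falling parts, which last $4\varepsilon$ per cycle. On the zigzags, $|\xi|\le C\varepsilon^{n+2}$. Throughout the stage, $|\eta|\le C\varepsilon^{n+3}$. Hence

$$\int_{\text{cycle}}(\xi^2+|\eta|^2)\,dt\le C\big(\varepsilon\cdot\varepsilon^{2n+2}+\varepsilon^{-1}\varepsilon^{2n+4}\big)\le C\varepsilon^{2n+3}.$$

Since $\sum_jN_j\varepsilon_j^{2n+3}<\infty$ and $n>n_1$, condition (16) holds with $q=q_m$. Lemma 3 and Proposition 1(i) prove (ii).

*Step 3: the excitation levels.* Consider the model (2). Tile the zigzags by windows of unit length. Stage $j$ contains at least $j^{-2}\varepsilon_j^{-10}$ such windows, each made of a whole number of teeth. On each of them, the Gram matrix of $\phi(s)$ is

$$\mathcal G=\frac1\delta\int_\varepsilon^{\varepsilon+\delta}\phi(v)\phi^\top(v)\,dv.$$

With $\omega(v)=\tanh(\vartheta v)/v$, Lagrange's identity gives

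$$\det\mathcal G=\frac1{2\delta^2}\iint_{[\varepsilon,\varepsilon+\delta]^2}v^2y^2[\omega(v)-\omega(y)]^2\,dv\,dy.\tag{20}$$

The derivative $\omega'$ is negative for $v>0$, and $\omega'(v)=-\frac23\vartheta^3v+O(v^3)$. Hence $\det\mathcal G\ge\varepsilon^6\delta^2/C$. Since $\operatorname{tr}\mathcal G\le C\varepsilon^2$,

$$\lambda_k[s]\ge\frac{\det\mathcal G}{\operatorname{tr}\mathcal G}\ge\frac{\varepsilon^4\delta^2}{C}=\frac{\varepsilon^7}{C}.$$

For $1\le p<10/7$ we obtain

$$\sum_k\lambda_k[s]^p\ge\frac1C\sum_jj^{-2}\varepsilon_j^{7p-10}=\infty.$$

As $\hat x_2-s\in\mathcal L_2$, inequality (12) gives $(\mathrm E_p)$. The case $p<1$ follows from the case $p=1$. This proves (iii).

*Step 4: unbounded position.* Now put $\delta_j=2^{-j}$, $j\ge1$. In stage $j$, let $s$ zigzag between $1$ and $1+\delta_j$ with slopes $\pm1$ for $\lceil j^{-2}\delta_j^{-4}\rceil$ time units. Obtain $r$ by rounding the corners as before.

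Choose $c_j=\mathrm{col}(-\beta_j,1)$ so that $W(v)=\int_1^vc_j^\top\phi$ vanishes at $1+\delta_j$. Then $\beta_j=\tanh\vartheta+O(\delta_j)$, and $W=O(\delta_j^2)$ on $[1,1+\delta_j]$. Define $\xi$ and $\eta$ by (19), with lower limit $1$ in the integral. They satisfy (15) and are $O(\delta_j^2)$ on stage $j$. Thus (16) holds with $q=\mathrm{col}(-\tanh\vartheta,1)$, and (ii) follows.

On unit windows, formula (20) with $\varepsilon=1$ gives $\lambda_k[s]\ge\delta_j^2/C$. The series $\sum_jj^{-2}\delta_j^{2p-4}$ diverges for $p<2$, and we conclude as in Step 3. ∎

## V. A Limit for Arbitrary Estimators

Proposition 3 concerns the compensator (3), and one may ask whether another estimator can do better. With exact data, any finite interval on which the speed varies determines $\theta$. The question becomes meaningful when the data contain errors. We consider errors of finite energy:

$$\ddot x=-\theta^\top\phi(\dot x)+u+d,\qquad y=x+\nu.\tag{21}$$

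**Definition 2.** A *realization* of a record $(u,y)$ is a tuple $(\theta,x,d,\nu)$ that satisfies (21) almost everywhere on $[0,\infty)$, with $x$ and $\dot x$ bounded, $\dot x$ Lipschitz, and $d,\nu\in\mathcal L_2$.

**Proposition 4.** Let $\phi$ satisfy Assumption 1.

(i) If a record has a realization with $\dot x\notin\mathcal L_{2n+4}$, then all its realizations have the same $\theta$.

(ii) For every $\theta$ there is a record with a realization $(\theta,x,0,0)$ such that $\int_0^\infty|\dot x|^pdt=\infty$ for all $0<p<2n+4$, and with a realization of parameter $\theta+\sigma q_m$ for every $\sigma\in\mathbb R$. No estimator that uses only $(u,y)$ can converge to the true parameter in all these realizations.

*Proof.* (i) Take two realizations, the second marked by $^\circ$, and suppose that $c:=\theta^\circ-\theta\ne0$. We show that $v:=\dot x$ belongs to $\mathcal L_{2n+4}$.

Put $\Delta=x^\circ-x=\nu-\nu^\circ$ and $F^\circ=\phi^\top\theta^\circ$. Then

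$$c^\top\phi(v)=-\ddot\Delta-\gamma(t)\dot\Delta+d^\circ-d,\qquad \gamma:=\int_0^1(F^\circ)'(v+a\dot\Delta)\,da.$$

The function $\gamma$ is bounded and Lipschitz, and $Q:=\Delta^2+(d^\circ-d)^2$ is integrable. Let $h$ be a fixed nonnegative smooth bump, rescaled to have unit integral and support in an interval $J$ of length $\ell\le1$. Integration by parts gives

$$\Big|\int_Jh\,c^\top\phi(v)\,dt\Big|\le C\ell^{-5/2}\Big(\int_JQ\,dt\Big)^{1/2}.\tag{22}$$

The signal $c^\top\phi(v)$ is Lipschitz. Applying (22) with arbitrarily small fixed $\ell$ shows that it tends to zero. The function $c^\top\phi$ has finitely many zeros on any compact interval, so $v$ converges to one of them. The limit is $0$, because $x$ is bounded. By (4), $|c^\top\phi(v(t))|\ge|v(t)|^n/C$ for all large $t$.

Let $R>0$ be a Lipschitz constant of $v$. For large $t$ with $v(t)\ne0$, put $J_t=[t,t+|v(t)|/(2R)]$. On $J_t$ we have $\frac12|v(t)|\le|v|\le\frac32|v(t)|$, and $c^\top\phi(v)$ has constant sign. Then (22) gives $|v(t)|^{2n+5}\le C\int_{J_t}Q$, so

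$$|v(t)|^{2n+4}\le C\int_{J_t}\frac{Q(\tau)}{|v(\tau)|}\,d\tau.$$

A given $\tau$ belongs to $J_t$ only if $0\le\tau-t\le|v(\tau)|/R$. Integrating in $t$ and exchanging the order of integration bounds the tail of $\int|v|^{2n+4}$ by $C\int Q<\infty$. This proves (i).

(ii) A *cell* of size $\varepsilon$ consists of eight consecutive triangular speed pulses, each with height $\varepsilon$ and slopes $\pm1$. The pulses carry the Prouhet–Thue–Morse signs [14]

$$+,\,-,\,-,\,+,\,-,\,+,\,+,\,-.$$

Let $v$ be the concatenation, over $j\ge1$, of $\lceil j^{-2}\varepsilon_j^{-(2n+5)}\rceil$ cells of size $\varepsilon_j=4^{-j}$. Then $x=\int_0^tv$ is bounded. Each cell contributes a constant multiple of $\varepsilon^{p+1}$ to $\int|v|^p$, so this integral diverges for $0<p<2n+4$. Take the record $y=x$, $u=\dot v+F(v)$.

The eight signs are the coefficients of $(1-X)(1-X^2)(1-X^4)$, which has a triple zero at $X=1$. Since $\psi_m$ is odd, $\psi_m(v(t))$ is orthogonal on each cell to all polynomials in $t$ of degree at most two.

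Let $\zeta$ solve $\zeta^{(3)}=\psi_m(v)$ with zero initial data. By this orthogonality, $\zeta$, $\dot\zeta$ and $\ddot\zeta$ vanish at the end of every cell. Within a cell of size $\varepsilon$, therefore,

$$|\zeta^{(i)}|\le C\varepsilon^{n+3-i},\qquad i=0,1,2,3.$$

Given $\sigma$, put

$$F^\circ=F+\sigma\psi_m,\qquad a=(F^\circ)'(0),\qquad \Delta=\sigma(a\zeta-\dot\zeta).$$

Then $\ddot\Delta+a\dot\Delta=\sigma a^2\dot\zeta-\sigma\psi_m(v)$. The motion $x^\circ=x+\Delta$ thus satisfies (21) for the same record, with parameter $\theta+\sigma q_m$ and

$$\nu^\circ=-\Delta,\qquad d^\circ=\sigma a^2\dot\zeta+\big[F^\circ(v+\dot\Delta)-F^\circ(v)-a\dot\Delta\big].$$

The bracket is $O(\varepsilon|\dot\Delta|)$, so both $\nu^\circ$ and $d^\circ$ are $O(\varepsilon^{n+2})$. Their energy over a cell is $O(\varepsilon^{2n+5})$, which is summable over all cells. The bounds on $\zeta$ also show that $x^\circ$ and $\dot x^\circ$ are bounded and that $\dot x^\circ$ is Lipschitz. ∎

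## VI. Concluding Remarks

For the I&I friction compensator of [1], excitation is needed only for parameter convergence. Over bounded references, the smallest exponent for which $\int|\dot r|^p=\infty$ guarantees this convergence is $p=10$. The smallest for which $\sum_k\lambda_k^p=\infty$ does so is $p=10/7$. The first exponent is also the identifiability threshold of the plant under errors of finite energy. Propositions 1 and 2 assume exact measurements, and we do not claim that the compensator itself tolerates the noise of Section V.

Two questions remain open. The references of Section IV have bounded acceleration but unbounded jerk, so bounds on higher derivatives may lower the exponents. In addition, the speed exponent $2n+4$ is sharp for any number of coefficients, but the analogue of $10/7$ for three or more coefficients is not determined here.
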